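# Sharper Sum-Rate Bounds for the Modulo Two Sum with a Common Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters observe $(X,Z)$ and $(Y,Z)$, where the bits $X$ and $Y$ are independent given $Z$, and a receiver computes $X\oplus Y$. For the particular distribution studied by Sefidgaran and Tchamkerten, we raise their zero-error lower bound on the sum-rate to $H(X,Y)$. This is the exact optimum under vanishing error, and it is within $0.051$ bits of the zero-error optimum. We also give a general lower bound, which determines the zero-error sum-rate whenever $H(X|Z=z)\le H(Y|Z=z)$ for all $z$.

## I. Introduction

Körner and Marton [1] showed that the modulo two sum of two separately encoded binary sources can sometimes be conveyed at a lower rate than Slepian and Wolf [2] need for the sources themselves. Ahlswede and Han [3] merged the two coding methods, and Nair and Wang [4] obtained lower bounds beyond the cut-set bound. Tsujino and Watanabe [5] recently completed the description of the binary sources for which the Slepian–Wolf region is optimal. All these results allow a vanishing error probability.

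Sefidgaran and Tchamkerten [6] studied a zero-error variant in which both transmitters also see a variable $Z$ such that $X-Z-Y$ is a Markov chain. Their main theorem concerns a source for which a bit $Z$, with $P(Z=0)=p$, decides which transmitter holds the sum. They also sketched a bound for general binary sources and adapted the bound of [4]. We know of no better lower bounds for this model.

For their particular source, we prove the lower bound $1+h(p)/2$, where $h$ is the binary entropy. It exceeds the earlier bounds for every $0<p<1$, and it equals the optimal sum-rate under vanishing error. We also construct zero-error schemes that come within $0.051$ bits of it for all $p$, and within $O(p^2)$ as $p\to0$. At $p=1/2$ the lower bound rises from $1.415$ to $1.5$, and the upper bound is about $1.550$. We do not determine the exact zero-error sum-rate of this source.

For general Markov sources, we prove a zero-error bound that is never below the general bound sketched in [6, Theorem 2]. It is tight whenever the same transmitter has the more predictable bit for every value of $Z$.

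The main new step is to run a scheme on several copies of the source that share $Z$, and to couple these copies suitably. We rely on some earlier ideas. Kuzuoka and Watanabe [7], among others, apply a decoder to modified inputs to find out what a message must reveal. Changing the input law of an error-free scheme is a known device; see [8] and the distribution switching of [9]. The recursion in Lemma 2 uses the entropy identity behind Peres's iteration of von Neumann's extractor [10]. Lemma 3 adapts the argument of [6].

Section II gives the model and the earlier bounds. Section III states the result for the particular source, and Section IV proves it. Section V treats general sources.

## II. Preliminaries

Throughout, $X$ and $Y$ are binary, $Z$ takes finitely many values, each with positive probability, and $X-Z-Y$ is a Markov chain. We write $W=X\oplus Y$ and $\bar t=1-t$. Logarithms are to base two, and boldface denotes sequences of length $n$. The source is i.i.d.

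A scheme consists of indices $M_1=m_1(\mathbf X,\mathbf Z)$ and $M_2=m_2(\mathbf Y,\mathbf Z)$, a uniquely decodable binary code for each index, and a decoder $\mathcal D$. Its error probability is $P_e=P(\mathcal D(M_1,M_2)\ne\mathbf W)$. Its sum-rate is the expected total codeword length divided by $n$. By unique decodability, the sum-rate is at least
$$\frac1n\big[H(M_1)+H(M_2)\big].\tag{1}$$

Let $R_0$ be the infimum of the numbers $R$ such that, for all large $n$, some scheme has sum-rate at most $R$ and $P_e=0$. Define $R_{\rm v}$ in the same way with $P_e\to0$. Then $R_{\rm v}\le R_0$, and $R_{\rm v}\le H(X,Y)$ by [2].

The extension of the Nair–Wang bound in [6, Proposition 1] is
$$R_0\ge H(X,Y,Z)+\min_{V-(Y,Z)-X}\big[H(W|V)-H(X,Z|V)\big],\tag{2}$$
together with the version in which $X$ and $Y$ are exchanged.

Complementing both $X$ and $Y$ does not change the problem. After this relabeling, the particular source of [6] is
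$$X=W(1-Z),\qquad Y=WZ,\tag{3}$$
where $Z$ is binary with $P(Z=0)=p$, and $W$ is a fair bit independent of $Z$. For this source, [6, Theorem 1] states that $R_0\ge1+L^*(p)$, where
$$L^*(p)=\min_{0\le d\le2p\bar p}L(p,d),\qquad L(p,d)=h(p)+d-p\,h\Big(\frac d{2p}\Big)-\bar p\,h\Big(\frac d{2\bar p}\Big).$$

## III. Main Result

Define
$$\gamma(t)=h\Big(\frac t2\Big)-\frac t2-\frac{h(t)}2,\qquad\text{so that}\qquad\gamma'(t)=\frac12\log\frac{2-t}{2-2t}.\tag{4}$$
Thus $\gamma$ is strictly increasing and strictly convex on $[0,1]$, with $\gamma(0)=\gamma'(0)=0$ and $\gamma(1)=1/2$.

**Theorem 1.** *Let the source be (3), with $0<p<1$. Then*
$$R_{\rm v}=1+\frac{h(p)}2\ \le\ R_0\ \le\ 1+\frac{h(p)}2+\Gamma(p),$$
*where*
$$\Gamma(p)=\gamma(a)+\frac{h(p)-h(a)}2,\qquad a=\min\Big(p,\ \bar p,\ 1-\frac1{\sqrt3}\Big).$$
*Moreover, $\Gamma(p)\le\frac32-\log(1+\sqrt3)<0.051$, and $\Gamma(p)=O(p^2)$ as $p\to0$.*

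The improvement over both earlier bounds is strict.

**Proposition 1.** *For the source (3) with $0<p<1$, we have $L^*(p)<h(p)/2$. The better of the two versions of (2) equals*
$$1+\max_{t\in\{p,\bar p\}}\big[h(t/2)-t\big],$$
*which is also less than $1+h(p)/2$.*

Table I gives rounded values; all four bounds are symmetric about $p=1/2$. By our evaluation, (2) exceeds $1+L^*(p)$ at $p=0.1$, which differs from the comparison reported in [6]. We therefore list both.

*Table I. Bounds on $R_0$ for the source (3).*

| $p$ | Bound (2) | $1+L^*(p)$ | Theorem 1, lower | Theorem 1, upper |
|---|---|---|---|---|
| 0.1 | 1.186 | 1.165 | 1.234 | 1.236 |
| 0.2 | 1.269 | 1.280 | 1.361 | 1.369 |
| 0.3 | 1.310 | 1.356 | 1.441 | 1.460 |
| 0.4 | 1.322 | 1.401 | 1.485 | 1.522 |
| 0.5 | 1.311 | 1.415 | 1.500 | 1.550 |

## IV. Proofs

**Proof of Theorem 1.** There are three parts: the converse, the zero-error scheme, and the estimate of the gap.

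*i. Converse.* Fix any scheme and put $\eta=1+nP_e$. Let $\mathbf W'$ be the bitwise complement of $\mathbf W$, and let $(\mathbf X',\mathbf Y')$ be generated from $(\mathbf W',\mathbf Z)$ by (3). Write $M=(M_1,M_2)$ and $M'=(M_1',M_2')$ for the indices assigned to $(\mathbf X,\mathbf Y,\mathbf Z)$ and to $(\mathbf X',\mathbf Y',\mathbf Z)$.

The crossed pair $(\mathbf X,\mathbf Y')$ is the one that (3) generates from $(\mathbf W\oplus\mathbf Z,\mathbf Z)$. Since $\mathbf W\oplus\mathbf Z$ is uniform and independent of $\mathbf Z$, the triple $(\mathbf X,\mathbf Y',\mathbf Z)$ has the law of the source. Hence
$$\mathcal D(M_1,M_2')=\mathbf W\oplus\mathbf Z$$
with probability $1-P_e$. Fano's inequality, applied to the original pair and to the crossed pair, gives
$$H(\mathbf W|M)\le\eta,\qquad H(\mathbf Z|M,M',\mathbf W)\le\eta .$$

The pairs $(M,\mathbf W)$ and $(M',\mathbf W')$ have the same law, and $\mathbf W$ and $\mathbf W'$ determine each other. Therefore
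$$\begin{aligned}
2H(M|\mathbf W)&=H(M|\mathbf W)+H(M'|\mathbf W)\\
&\ge H(M,M'|\mathbf W)\\
&\ge I(M,M';\mathbf Z|\mathbf W)\ \ge\ nh(p)-\eta .
\end{aligned}$$
It follows that
$$H(M_1)+H(M_2)\ge I(M;\mathbf W)+H(M|\mathbf W)\ge n+\frac{nh(p)}2-\frac{3\eta}2 .$$
By (1), $R_{\rm v}\ge1+h(p)/2$. Equality holds because
$$H(X,Y)=H(W)+H(X|W)=1+h(p)/2 .$$

*ii. Zero-error scheme.* Let
$$f(t)=1+h(t/2)-t/2=1+h(t)/2+\gamma(t).$$
This function is concave on $[0,1]$ and increasing on $[0,2/3]$. We use the following lemma, proved after the theorem.

**Lemma 1.** *Consider the source (3). Suppose that all three parties know a set $I\subseteq\{1,\dots,n\}$ of size $m\ge1$ and the number $d$ of indices $i\in I$ with $z_i=0$. There is a code, depending on a random matrix known to all, with these properties:*

1. *For every value of the matrix, it conveys $\mathbf w_I$ without error, using strings of length $O(n\log n)$.*
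2. *For every fixed $\mathbf z$ with this value of $d$, its total length, averaged over $\mathbf W$ and the matrix, is at most $mf(d/m)+O(n^{2/3})$.*

*The implied constants are absolute.*

Fix $0<\varepsilon<1/6$. Since $a\le\min(p,\bar p)$, the rate-distortion theorem for a binary source [11, Chapter 10] provides, for all large $n$, a map $\mathbf z\mapsto\hat{\mathbf z}\in\{0,1\}^n$ with at most $2^{n(h(p)-h(a)+\varepsilon)}$ values and expected Hamming distortion at most $n(a+\varepsilon)$.

For $j=0,1$, let $I_j=\{i:\hat z_i=j\}$, and let $d_j$ count the indices $i\in I_j$ with $z_i\ne j$. Both transmitters can compute these. Transmitter 1 sends the index of $\hat{\mathbf z}$ and the numbers $d_0,d_1$. The parties then apply Lemma 1 on $I_1$. They also apply it on $I_0$, with the two transmitters and the two values of $Z$ exchanged. An empty set is skipped.

By concavity and monotonicity of $f$,
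$$\mathbb E\sum_j|I_j|\,f\Big(\frac{d_j}{|I_j|}\Big)\le nf\Big(\frac{\mathbb E[d_0+d_1]}n\Big)\le nf(a+\varepsilon).$$
Draw one matrix for each possible triple $(j,|I_j|,d_j)$. Every realization of these matrices gives zero error, so we may fix one whose expected length is at most the average. A fixed-width header of $O(\log n)$ bits, stating the length of the string that follows, makes each transmitter's code prefix-free. Letting $n\to\infty$ and then $\varepsilon\to0$ gives
$$R_0\le h(p)-h(a)+f(a)=1+\frac{h(p)}2+\Gamma(p).$$

*iii. The gap.* Put $a_0=1-1/\sqrt3$. By symmetry, assume $p\le1/2$. For $p\le a_0$ we have $\Gamma(p)=\gamma(p)$, which is increasing and is $O(p^2)$ by (4). On $[a_0,1/2]$, the function $\Gamma$ increases with $h(p)$. Hence
$$\Gamma(p)\le\Gamma(1/2)=\frac12+h\Big(\frac{a_0}2\Big)-\frac{a_0}2-h(a_0).$$
Expanding the entropies gives
$$h\Big(\frac t2\Big)-\frac t2-h(t)=\log\frac{2-2t}{2-t}+\frac t2\log\frac{t(2-t)}{2(1-t)^2}.$$
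At $t=a_0$ the last term vanishes and the first equals $1-\log(1+\sqrt3)$. This proves the theorem. ∎

**Proof of Lemma 1.** The code is a syndrome code in which the transmitters detect in advance any ambiguity the receiver could face. Let $A$ be a uniformly random binary matrix with $r=\lceil m-d/2+2n^{2/3}\rceil$ rows and with columns indexed by $I$. Call a subset of $I$ *good* if its columns are linearly independent over $\mathbb F_2$. Put
$$S=\{i\in I:z_i=1\},\qquad T=\{i\in I:x_i=0\}.$$
By (3), the support of $\mathbf y_I$ lies in $S$, and $S\subseteq T$.

Transmitter 1 describes $\mathbf x_I$ with a Shannon code for i.i.d. Bernoulli$(d/2m)$ bits; this description is empty if $d=0$. It adds a flag stating whether $T$ is good, and appends $\mathbf z_I$ if $T$ is not good. Transmitter 2 sends a flag stating whether $S$ is good. It then sends $A\mathbf y_I$ if $S$ is good, and $\mathbf y_I$ otherwise.

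The receiver always learns $\mathbf x_I$. If $S$ is not good, it receives $\mathbf y_I$ directly. If $S$ is good, it knows a good set containing the support of $\mathbf y_I$, namely $T$ if $T$ is good and $S$ otherwise. Then $A\mathbf y_I$ determines $\mathbf y_I$. So there is no error, and all strings have length $O(n\log n)$.

Given $\mathbf z$, the weight of $\mathbf X_I$ is binomial with parameters $d$ and $1/2$. Its mean is $d/2$, so the Shannon codeword has expected length at most $mh(d/2m)+1$. By Chebyshev's inequality, $|T|\le m-d/2+n^{2/3}$ except with probability at most $n^{-1/3}$. A set of that size fails to be good with probability at most $2^{|T|-r}\le2^{-n^{2/3}}$. Since $S$ is good whenever $T$ is, the expected total length is at most
$$mh\Big(\frac d{2m}\Big)+3+r+2m\big(n^{-1/3}+2^{-n^{2/3}}\big)=mf\Big(\frac dm\Big)+O(n^{2/3}).\qquad∎$$

**Proof of Proposition 1.** Taking $d=p\bar p$ and using (4), we get
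$$L^*(p)\le L(p,p\bar p)=\frac{h(p)}2-p\gamma(\bar p)-\bar p\gamma(p)<\frac{h(p)}2 .$$

Now let $V$ be admissible in (2), and put $t=P(Z=0|V=v)$. Given $Z=0$ and $V=v$, the bit $X$ is fair. Hence
$$H(X,Z|V=v)=h(t)+t,\qquad H(W|V=v)\ge h(t/2).$$
The function $h(t/2)-h(t)-t$ is convex, since its second derivative is a positive multiple of $\frac1{t(1-t)}-\frac1{t(2-t)}$. So the minimum in (2) is at least $h(p/2)-h(p)-p$. This value is attained by letting $V=Y$ when $Z=1$, and letting $V$ be a fresh fair bit when $Z=0$.

Since $H(X,Y,Z)=1+h(p)$, bound (2) equals $1+h(p/2)-p$. Its other version has $\bar p$ in place of $p$. Finally, strict convexity gives $\gamma(t)<t/2$ on $(0,1)$, that is, $h(t/2)-t<h(t)/2$. ∎

## V. Generalization of Theorem 1

We now allow any source as in Section II. A *$k$-coupling* is a law $Q$ of $(Z,\Xi)$, where $\Xi=(X_1,Y_1,\dots,X_k,Y_k)$, such that each $(X_j,Z)$ has the law of $(X,Z)$ and each $(Y_j,Z)$ has the law of $(Y,Z)$. No conditional independence is required. The source law $P$ is itself a 1-coupling.

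Write $W_j=X_j\oplus Y_j$. Adding a bit to a vector means adding it to every entry. Let $\Delta=\Xi\oplus X_1$, let $\kappa(z,\delta)$ be a most likely value of $X_1$ given $(Z,\Delta)=(z,\delta)$, and let $E=X_1\oplus\kappa(Z,\Delta)$. The law of $(Z,\Delta,E)$ does not depend on how ties are broken. Define
$$\Phi(Q)=H(\Delta,E),\qquad \Psi(Q)=H(\Xi|Z)+\min\big[I(Z;\tilde Z)+I(\Xi;\tilde Z,G|Z)\big].$$
The minimum is over the laws of $(Z,\tilde Z,G,\Xi)$, with $G$ a bit, such that:

- (a) $(Z,\Xi)$ has law $Q$;
- (b) $(\tilde Z,Z,G,\Xi\oplus G)$ has the same law as $(Z,\tilde Z,G,\Xi)$;
- (c) the matrix $P_{Z\tilde Z}$ is positive semidefinite.

**Theorem 2.** *Let $X,Y$ be binary, $Z$ finite, and $X-Z-Y$ a Markov chain. For every $k\ge1$ and every $k$-coupling $Q$,*
$$R_0\ge\frac1k\Big[\sum_{j=1}^kH(W_j)-H(W_1,\dots,W_k)+\max\big(\Phi(Q),\Psi(Q)\big)\Big].\tag{5}$$
*The same bound holds for the sum-rate of every zero-error scheme, at every block length.*

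For the source (3), the 2-coupling of Section IV has $\Phi(Q)=1+h(p)$, so (5) recovers the zero-error lower bound of Theorem 1. For the following class of sources, (5) is tight.

**Theorem 3.** *Under the assumptions of Theorem 2, suppose that $H(X|Z=z)\le H(Y|Z=z)$ for every $z$. Let $K(z)$ be a most likely value of $X$ given $Z=z$, and put $X^*=X\oplus K(Z)$ and $Y^*=Y\oplus K(Z)$. Then*
$$R_0=H(X^*)+H(Y^*).$$

The roles of $X$ and $Y$ may be exchanged. The hypothesis holds, for instance, whenever $X$ and $Y$ are conditionally i.i.d. given $Z$.

For comparison, we restate the general bound of [6, Theorem 2], reading the undefined coefficient $g$ in its formula as $w$. For binary $Z$ with $P(Z=0)=p$, the bound is
$$H(X,Y|Z)+H(X,Y,Z)-\max\Big[p\,h\Big(\frac tp\Big)+\bar p\,h\Big(\frac t{\bar p}\Big)+F(u)+F(v)\Big].\tag{6}$$
Here
$$F(u)=\sum_{i=1}^4c_i\mu_i\,h(u_i/\mu_i),\qquad c=(1,2,2,1),\qquad \mu=(p-t,\ w,\ t-w,\ \bar p-t),$$
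with terms having $\mu_i=0$ omitted. The maximum is over $0\le w\le t\le p\bar p$ and $0\le u_i,v_i\le\mu_i$, subject to
$$u_1+u_2+u_3=P(X=0,Z=0),\qquad u_2+(\mu_3-u_3)+u_4=P(X=0,Z=1),$$
and to the same equations for $v$ and $Y$.

**Proposition 2.** *For binary $Z$, $\Psi(P)$ is at least (6). Hence (5) with $k=1$ and $Q=P$ is never below (6).*

**Proof of Theorem 2.** Fix a zero-error scheme, and draw $(\mathbf Z,\boldsymbol\Xi)$ i.i.d. from $Q$. Let
$$N_j=\big(m_1(\mathbf X_j,\mathbf Z),\,m_2(\mathbf Y_j,\mathbf Z)\big),\qquad N=(N_1,\dots,N_k).$$
Because $X-Z-Y$ is a Markov chain, every triple $(\mathbf X_j,\mathbf Y_l,\mathbf Z)$ lies in the support of the source. So the decoder recovers $\mathbf X_j\oplus\mathbf Y_l$ from the corresponding two indices, for all $j$ and $l$. In particular, $N_j$ determines $\mathbf W_j$, and $N$ determines $\boldsymbol\Delta$.

The two entries of $N_j$ have the laws of $M_1$ and $M_2$. Thus
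$$\begin{aligned}
k\big[H(M_1)+H(M_2)\big]&\ge\sum_jH(N_j)=\sum_j\big[nH(W_j)+H(N_j|\mathbf W_j)\big]\\
&\ge n\sum_jH(W_j)+H(N|\mathbf W_1,\dots,\mathbf W_k)\\
&=n\sum_jH(W_j)-nH(W_1,\dots,W_k)+H(N).
\end{aligned}$$
The theorem now follows from (1) and the next two lemmas, whose proofs come after that of Theorem 3. ∎

**Lemma 2.** *For every zero-error scheme and every coupling $Q$, $H(N)\ge n\Phi(Q)$.*

**Lemma 3.** *For every zero-error scheme and every coupling $Q$, $H(N)\ge n\Psi(Q)$.*

**Proof of Theorem 3.** The transmitters can compress $\mathbf X^*$ and $\mathbf Y^*$ separately and without loss. Since $X^*\oplus Y^*=W$, this gives $R_0\le H(X^*)+H(Y^*)$.

For the converse, let $\alpha_z=P(X^*=1|Z=z)$, $\beta_z=P(Y^*=1|Z=z)$ and $\beta=P(Y^*=1)$. We have $\alpha_z\le1/2$ and $h(\alpha_z)\le h(\beta_z)$, so $\alpha_z\le\min(\beta_z,1-\beta_z)$. Define a 1-coupling $Q$ by giving $(X^*,Y^*)$ the following law when $Z=z$:
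$$q_{11}=\alpha_z\beta,\quad q_{10}=\alpha_z-\alpha_z\beta,\quad q_{01}=\beta_z-\alpha_z\beta,\quad q_{00}=1-\alpha_z-\beta_z+\alpha_z\beta .$$
The marginals are correct, and $q_{00}\ge q_{11}\ge0$ and $q_{01}\ge q_{10}\ge0$. So $0$ is a most likely value of $X^*$ given $(Z,W)$. As $\Delta=(0,W)$, we may take $E=X^*$.

Averaging $q_{11}$ over $z$ gives $P(X^*=1)P(Y^*=1)$, so $X^*$ and $Y^*$ are independent under $Q$. Therefore
$$\Phi(Q)=H_Q(W,X^*)=H(X^*)+H(Y^*),$$
and (5) with $k=1$ completes the proof. ∎

**Proof of Lemma 2.** Keep the scheme fixed. Since $N$ determines $\boldsymbol\Delta$,
$$\theta(Q):=n\Phi(Q)-H(N)=nH(E|\Delta)-H(N|\boldsymbol\Delta).$$
As $E$ is one bit, $\theta(Q)\le n$ for every coupling, whatever its value of $k$. From any $k$-coupling $Q$ we will construct a $2k$-coupling $Q^+$ with
$$\theta(Q^+)\ge2\theta(Q).\tag{7}$$
Iterating gives $2^\ell\theta(Q)\le n$ for all $\ell$, and hence $\theta(Q)\le0$.

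Fix $(z,\delta)$ of positive probability, and write
$$s=P(E=1|Z=z,\Delta=\delta)\le\tfrac12,\qquad\sigma=P(E=1|\Delta=\delta).$$
Given $(Z,\Delta)=(z,\delta)$, draw two bits $(E,E')$ with probabilities
$$q_{11}=s\sigma,\qquad q_{10}=q_{01}=s(1-\sigma),\qquad q_{00}=1-2s+s\sigma .$$
Put $\Xi=\Delta\oplus E\oplus\kappa(Z,\Delta)$ and $\Xi'=\Delta\oplus E'\oplus\kappa(Z,\Delta)$. Each of $E,E'$ equals $1$ with conditional probability $s$, so both $(Z,\Xi)$ and $(Z,\Xi')$ have law $Q$.

Let $Q^+$ be the law of $(Z,\Xi,\Xi')$. Its vector $\Delta^+=(\Xi,\Xi')\oplus X_1$ is in one-to-one correspondence with $(\Delta,E\oplus E')$. Its list of indices is $N^+=(N,N')$, where $(N',\boldsymbol\Delta)$ has the law of $(N,\boldsymbol\Delta)$.

Since $q_{00}\ge q_{11}$ and $q_{01}=q_{10}$, the bit $\kappa(Z,\Delta)$ remains a most likely value of $X_1$ given $(Z,\Delta^+)$. So the bit $E$ associated with $Q^+$ can be taken to be the same $E$.

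Averaging $q_{11}$ over $Z$ given $\Delta=\delta$ gives $\sigma^2$. Hence $E$ and $E'$ are independent given $\Delta$, and
$$2H(E|\Delta)=H(E,E'|\Delta)=H(E\oplus E'|\Delta)+H(E|\Delta^+).\tag{8}$$
On the other hand, $N^+$ determines $\boldsymbol\Delta^+$, so
$$2H(N|\boldsymbol\Delta)\ge H(N^+|\boldsymbol\Delta)=nH(E\oplus E'|\Delta)+H(N^+|\boldsymbol\Delta^+).\tag{9}$$
Subtracting (9) from $n$ times (8) gives (7). ∎

**Proof of Lemma 3.** We apply the shift and the conditionally independent copy of [6] to the whole list $N$.

Fix $\mathbf z,\tilde{\mathbf z}$. Let $\mathcal A$ be the set of pairs $(\mathbf x,\tilde{\mathbf x})$ such that $P(\mathbf x|\mathbf z)P(\tilde{\mathbf x}|\tilde{\mathbf z})>0$ and $m_1(\mathbf x,\mathbf z)=m_1(\tilde{\mathbf x},\tilde{\mathbf z})$. Define $\mathcal B$ likewise for transmitter 2. For every member of $\mathcal A$ and every member of $\mathcal B$, zero error forces $\mathbf x\oplus\tilde{\mathbf x}=\mathbf y\oplus\tilde{\mathbf y}$. So, if both sets are nonempty, all these differences equal a single vector $g(\mathbf z,\tilde{\mathbf z})=g(\tilde{\mathbf z},\mathbf z)$.

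The diagonal pairs show that $g(\mathbf z,\mathbf z)=\mathbf 0$. Hence $(N,\mathbf Z)$ determines $\boldsymbol\Xi$, and
$$H(N)=nH(\Xi|Z)+I(N;\mathbf Z).\tag{10}$$

Let $(\tilde{\mathbf Z},\tilde{\boldsymbol\Xi})$ be a conditionally independent copy of $(\mathbf Z,\boldsymbol\Xi)$ given $N$, and put $\mathbf G=g(\mathbf Z,\tilde{\mathbf Z})$. Then $\tilde{\boldsymbol\Xi}=\boldsymbol\Xi\oplus\mathbf G$. Let $(Z,\tilde Z,G,\Xi)$ be the entries of these sequences at an independent uniform position $J$.

Condition (a) holds by construction, and (b) holds because the two copies are exchangeable. Condition (c) holds because $Z$ and $\tilde Z$ are i.i.d. given $(N,J)$. Since $N$ is a function of $(\mathbf Z,\boldsymbol\Xi)$, and $(\mathbf Z,\boldsymbol\Xi)-N-\tilde{\mathbf Z}$ is a Markov chain,
$$\begin{aligned}
I(N;\mathbf Z)=I(N;\tilde{\mathbf Z})&=I(\mathbf Z,\boldsymbol\Xi;\tilde{\mathbf Z})\\
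&=nH(Z,\Xi)-H(\mathbf Z|\tilde{\mathbf Z})-H(\boldsymbol\Xi|\mathbf Z,\tilde{\mathbf Z},\mathbf G)\\
&\ge n\big[H(Z,\Xi)-H(Z|\tilde Z)-H(\Xi|Z,\tilde Z,G)\big]\\
&=n\big[I(Z;\tilde Z)+I(\Xi;\tilde Z,G|Z)\big].
\end{aligned}$$
Together with (10), this proves the lemma. ∎

**Proof of Proposition 2.** Take a law attaining the minimum in $\Psi(P)$, so that
$$\Psi(P)=H(X,Y|Z)+H(X,Y,Z)-H(\tilde Z|Z)-H(X,Y|Z,\tilde Z,G).$$
Put $t=P(Z=0,\tilde Z=1)$ and $w=P(Z=0,\tilde Z=1,G=0)$. The determinant of $P_{Z\tilde Z}$ is $p\bar p-t$, so (c) gives $t\le p\bar p$. Also, $H(\tilde Z|Z)=p\,h(t/p)+\bar p\,h(t/\bar p)$. Define
$$\begin{aligned}
u_1&=P(X=0,Z=\tilde Z=0),&u_2&=P(X=0,Z=0,\tilde Z=1,G=0),\\
u_4&=P(X=0,Z=\tilde Z=1),&u_3&=P(X=0,Z=0,\tilde Z=1,G=1).
\end{aligned}$$
By (b), the events $\{X=0,Z=1,\tilde Z=0,G=0\}$ and $\{X=0,Z=1,\tilde Z=0,G=1\}$ have probabilities $u_2$ and $\mu_3-u_3$. So $u$ satisfies the constraints in (6).

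Dropping $G$ from the conditioning when $Z=\tilde Z$ gives $H(X|Z,\tilde Z,G)\le F(u)$. Define $v$ in the same way from $Y$. Then $H(X,Y|Z,\tilde Z,G)\le F(u)+F(v)$, and the proposition follows. ∎

Neither (2) nor (6) can yield Theorem 3 when $X^*$ and $Y^*$ are dependent, because both are at most $H(X^*,Y^*)$. For (2), take $V=Y^*$, or $X^*$ in the other version. For (6), use Proposition 2 and apply Lemma 3 to the scheme with $n=1$ that sends $X^*$ and $Y^*$. Slepian–Wolf coding also gives $R_{\rm v}\le H(X^*,Y^*)$, so under the hypothesis of Theorem 3,
$$R_0-R_{\rm v}\ge I(X^*;Y^*).$$
For example, let $Z$ be a fair bit, let $X$ and $Y$ be independent fair bits when $Z=0$, and let $X=Y=0$ when $Z=1$. Then $R_0=2h(1/4)\approx1.623$, whereas $R_{\rm v}$, (2) and (6) are all at most $H(X,Y)\approx1.549$. Whether $R_0>R_{\rm v}$ for the source (3) remains open.

## References

[1] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, pp. 219–221, 1979.

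[2] D. Slepian and J. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, pp. 471–480, 1973.

[3] R. Ahlswede and T. S. Han, "On source coding with side information via a multiple-access channel and related problems in multi-user information theory," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, pp. 396–412, 1983.

[4] C. Nair and Y. N. Wang, "On optimal weighted-sum rates for the modulo sum problem," in *Proc. IEEE Int. Symp. Inf. Theory*, 2020.

[5] Y. Tsujino and S. Watanabe, "The condition for structured coding to improve random coding in the binary modulo-sum problem," arXiv:2606.25570, 2026.

[6] M. Sefidgaran and A. Tchamkerten, "Zero-error sum modulo two with a common observation," in *Proc. 2020 IEEE Inf. Theory Workshop*, 2021; arXiv:2102.00697.

[7] S. Kuzuoka and S. Watanabe, "On distributed computing for functions with certain structures," arXiv:1602.08204, 2016.

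[8] P. Koulgi, E. Tuncel, S. L. Regunathan, and K. Rose, "On zero-error coding of correlated sources," *IEEE Trans. Inf. Theory*, vol. 49, no. 11, pp. 2856–2873, 2003.

[9] D. Data, V. M. Prabhakaran, and M. M. Prabhakaran, "Communication and randomness lower bounds for secure computation," arXiv:1512.07735, 2015.

[10] Y. Peres, "Iterating von Neumann's procedure for extracting random bits," *Ann. Statist.*, vol. 20, no. 1, pp. 590–597, 1992.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
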